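# Limits of shrinkage and minimax rates for a large precision matrix with independent non-normal entries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a $p\times p$ precision matrix from $n>p$ observations $X_n=\Sigma_n^{1/2}Y_n$. The square root is symmetric, and the spectrum of $\Sigma_n$ lies in a fixed compact interval of $(0,\infty)$. The entries of $Y_n$ are i.i.d., have $4+\epsilon$ moments and satisfy the Csörgő–Révész condition, which holds for all log-concave, $t$ and chi-square laws. Every function of the sample covariance matrix has worst-case normalized squared Frobenius risk of order at least $p/n$. This includes multi-target shrinkage with any number of targets that are fixed or computed from that matrix. When $p/n\to c\in(0,1)$, the minimax risk over all estimators equals $c/J(c)$ up to constants independent of $c$, where $J$ is an explicit truncated Fisher information. The order is attained without knowledge of the entry law, by linear programming when $c$ is small. For chi-square entries with three degrees of freedom it is $c^{4/3}$.

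**Keywords:** expected shortfall; Fisher information; linear shrinkage; minimax lower bound; precision matrix

## 1. Introduction

Shrinkage is the standard method for estimating a large covariance or precision matrix of unknown structure. Ledoit and Wolf [1,2] developed linear and nonlinear shrinkage of the sample covariance matrix $S_n$, and Bodnar et al. [3] shrank $S_n^{-1}$ towards one target. Xue and Wang [4] allowed several targets and estimated the optimal weights when $p/n\to c\in(0,1)$. As further directions they proposed data-driven targets, automatic target selection, and inversion of a multi-target covariance estimator. More recent refinements are due to Bodnar and Parolya [5] and Bodnar et al. [6].

These estimators are optimized within prescribed families, and they use the data only through $S_n$. For normal data $S_n$ is sufficient, and the minimax order $p/n$ is known; see Ma and Wu [7]. The model in [4], however, allows other entry laws. One of the three laws simulated there is $\chi^2_3$, whose Fisher information is infinite. We ask how much can be gained for such a law by better targets, and how much by any method at all.

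Infinite information is known to give fast rates in location and regression problems; see Ibragimov and Has'minskii [8], Smith [9], Baraud et al. [10], and Yi and Neykov [11]. Kao et al. [12] and Compton and Valiant [13] adapt to such rates, up to logarithmic factors, for a symmetric location parameter. In independent component analysis of fixed dimension, Chen and Bickel [14] attain the information bound for regular sources, and Pham [15] separates sources through order statistics. In growing dimension, Auddy and Yuan [16] obtain the squared error $p/n$ as the minimax rate over a class of source laws. Their polynomial-time procedure treats general mixing matrices and needs $n\gtrsim p^2$. We are not aware of an earlier result giving the minimax rate for each individual non-regular density when $p$ is proportional to $n$.

We determine this rate, without logarithmic gaps, in the symmetric-root model with bounded spectrum and for the class of entry laws defined in Section 2. Estimators based on $S_n$ cannot improve the order $c$. Unrestricted estimators improve it by a factor of exact order $J(c)$, which can be an arbitrarily large power of $1/c$, depending on the law.

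Our estimator uses rank dispersions as in Jaeckel [17]. It combines quantile levels as in Zou and Yuan [18], in the linear programming form of Rockafellar and Uryasev [19]. Its analysis uses the small-ball method of Mendelson [20]. The first lower bound rests on an entropy comparison with Gaussian matrices, an idea used by Bubeck and Ganguly [21]. The second uses integration by parts, as does the van Trees inequality [22]. Since the information may be infinite, we integrate only along a random subspace of perturbations that leave the extreme entries of $Y_n$ unchanged.

Section 2 states the results, Section 3 evaluates them for particular laws, and Section 4 concludes. All proofs are given in the appendix.

## 2. Lower bounds and a rate-optimal estimator

Let $Y_n=(y_{ij})$ be a $p\times n$ matrix of i.i.d. variables with distribution function $F$, mean zero and variance one. We observe $X_n=\Sigma_n^{1/2}Y_n$, where the root is symmetric and positive definite. Put $S_n=X_nX_n^\top/n$ and $c_n=p/n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $e_i$ for the coordinate vectors. The loss is

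$$L(\widehat\Sigma_n^{-1})=\frac1p\|\widehat\Sigma_n^{-1}-\Sigma_n^{-1}\|_F^2 .$$

Fix $0<h_0<h_1$, $\epsilon\in(0,4]$ and $M,\gamma<\infty$. Let $\mathcal H$ be the set of symmetric $p\times p$ matrices with spectrum in $[h_0,h_1]$. Let $\mathcal F$ consist of the standardized laws with the following properties. First, $\mathrm E|y_{11}|^{4+\epsilon}\le M$. Second, there is a density $f$ that is positive and locally Lipschitz on an open interval and zero elsewhere. Third, almost everywhere on that interval,

$$F(1-F)|f'|\le\gamma f^2 .\tag{1}$$

Condition (1) is the classical condition of Csörgő and Révész [23] for quantile processes. With $Q=F^{-1}$ and $q=f\circ Q$, we have $Q'=1/q$, and (1) becomes $u(1-u)|q'(u)|\le\gamma q(u)$.

Constants $C,\kappa>0$ may change from line to line. They, and the constants implied by $\lesssim$ and $\asymp$, depend only on $h_0,h_1,\epsilon,M,\gamma$.

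The rates are expressed through

$$J(t)=\int_{t/4}^{1-t/4}\Big(\frac{q(u)}{u(1-u)}\Big)^2du,\qquad 0<t\le1 .\tag{2}$$

This is a truncated analogue of the Fisher information, which equals $\int_0^1q'(u)^2du$ for a smooth density. The following lemma collects the properties we need.

**Lemma 1.** *Let $F\in\mathcal F$ and $\ell(u)=\log\{u/(1-u)\}$. Then*

$$|\log q(u)-\log q(v)|\le\gamma|\ell(u)-\ell(v)|,\qquad q(1/2)\asymp1 .\tag{3}$$

*Moreover, $J(1)\asymp1$, $J(t)\le J(t/2)\lesssim J(t)$, and the differential entropy of $F$ is at least $-C$.*

The first theorem limits every method based on the sample covariance matrix.

**Theorem 1.** *There are constants $\kappa,p_0$ such that, for $p_0\le p<n$ and $F\in\mathcal F$, every estimator that is a function of $S_n$ satisfies*

$$\sup_{\Sigma_n\in\mathcal H}\mathrm P\big(L(\widehat\Sigma_n^{-1})\ge\kappa c_n\big)\ge\frac12 .$$

The estimator may depend on $F$. Theorem 1 covers multi-target shrinkage with any number of targets, provided that the targets and weights are fixed or computed from $S_n$. In particular, it covers the nine data-driven targets used in [4]. It also covers nonlinear shrinkage and the inverse of a multi-target covariance estimator computed from $S_n$.

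The second theorem applies to all estimators, again even if $F$ is known.

**Theorem 2.** *There are constants $\kappa,p_0$ such that, for $p_0\le p<n$ and $F\in\mathcal F$, every estimator based on $X_n$ satisfies*

$$\sup_{\Sigma_n\in\mathcal H}\mathrm P\Big(L(\widehat\Sigma_n^{-1})\ge\kappa\frac{c_n}{J(c_n)}\Big)\ge\frac12 .$$

We now construct an estimator that does not use $F$. For $x\in\mathbb R^n$, let $x_{[1]}\ge\dots\ge x_{[n]}$ be its ordered entries, and put

$$D_k(x)=x_{[1]}+\dots+x_{[k]}=\min_t\Big\{kt+\sum_{j=1}^n(x_j-t)_+\Big\}.$$

Thus $D_k(-X_n^\top w)/k$ is the empirical expected shortfall of the portfolio $w$. For a constant $K$, let $k_1>\dots>k_N$ be the powers of two in $[Kp,n/16]$.

For each $i\le p$, start from $w^{(0)}=S_n^{-1/2}e_i$. For $l=1,\dots,N$, compute the two quantile gaps

$$\hat g_{l\sigma}=(\sigma X_n^\top w^{(l-1)})_{[k_l]}-(\sigma X_n^\top w^{(l-1)})_{[4k_l]},\qquad\sigma=\pm1,\tag{4}$$

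and let $w^{(l)}$ solve the linear program

$$\min_w\ \sum_{\nu=1}^l\sum_{\sigma=\pm1}\frac{D_{k_\nu}(\sigma X_n^\top w)}{\hat g_{\nu\sigma}}\qquad\text{subject to}\qquad w^\top S_n^{1/2}e_i=1 .\tag{5}$$

Let $\hat w_i$ be the positive multiple of $w^{(N)}$ with $\hat w_i^\top S_n\hat w_i=1$. Symmetrize the matrix with rows $\hat w_i^\top$, clip its eigenvalues to $[h_1^{-1/2},h_0^{-1/2}]$, and call the result $\widetilde W$. The estimator is

$$\widehat\Sigma_{ES}^{-1}=\widetilde W^2 .\tag{6}$$

If any step is undefined, set $\widehat\Sigma_{ES}^{-1}=h_0^{-1}I$. The construction requires $O(p\log(n/p))$ linear programs.

**Theorem 3.** *There are constants $K,c_0,C$ with the following property. If $n^\beta\le p\le c_0n$ for some fixed $\beta>0$, then as $n\to\infty$,*

$$\sup_{F\in\mathcal F}\ \sup_{\Sigma_n\in\mathcal H}\mathrm P\Big(L(\widehat\Sigma_{ES}^{-1})>C\Big\{\frac{c_n}{J(c_n)}+\frac1n\Big\}\Big)\to0 .$$

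Theorems 2 and 3 match in this range whenever $J(c_n)\lesssim p$. The term $1/n$ comes from the final rescaling, and we do not claim that it is necessary.

Let $R_n(F)$ be the infimum of $\sup_{\Sigma_n\in\mathcal H}\mathrm EL$ over all estimators, and let $R_n^S(F)$ be the infimum over functions of $S_n$. In the asymptotic regime of [4], both are determined up to constants.

**Theorem 4.** *Let $F\in\mathcal F$ and $p/n\to c\in(0,1)$. For all sufficiently large $n$,*

$$R_n^S(F)\asymp c,\qquad R_n(F)\asymp\frac{c}{J(c)},$$

*with constants independent of $c$ and $F$. Both orders are attained by estimators that do not use $F$.*

## 3. Examples

### 3.1. Normal, t and chi-square entries

The simulations in [4] use standardized normal, $t_5$ and $\chi^2_3$ entries. For every normal, $t_m$ and $\chi^2_\tau$ law, the ratio $F(1-F)|f'|/f^2$ is continuous and has finite limits at both ends of the support. Hence each of these laws, with $m>4$, belongs to $\mathcal F$ for suitable $\epsilon,M,\gamma$.

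As $u\to0$, we have $q(u)\asymp u\sqrt{\log(1/u)}$ for the normal law and $q(u)\asymp u^{1+1/m}$ for $t_m$. For $\chi^2_\tau$, we have $q(u)\asymp u^{1-2/\tau}$ and $q(1-u)\asymp u$. Substitution in Equation (2) gives **Table 1**.

**Table 1.** Orders of the minimax risks when $p/n\to c\in(0,1)$. The constants may depend on $m$ or $\tau$.

| Entry law | $J(c)$ | Functions of $S_n$ | All estimators |
|---|---|---|---|
| normal; $t_m$, $m>4$; $\chi^2_\tau$, $\tau>4$ | $1$ | $c$ | $c$ |
| $\chi^2_4$ | $\log(2/c)$ | $c$ | $c/\log(2/c)$ |
| $\chi^2_3$ | $c^{-1/3}$ | $c$ | $c^{4/3}$ |
| $\chi^2_\tau$, $0<\tau<4$ | $c^{1-4/\tau}$ | $c$ | $c^{4/\tau}$ |

For the first two laws in [4], reducing the data to $S_n$ therefore costs at most a constant factor. For the third it costs a factor of order $c^{-1/3}$.

The gap becomes a power of $n$ when $p$ grows more slowly. Take $\chi^2_3$ entries and $p\asymp\sqrt n$. By Theorem 1, every function of $S_n$ has worst-case loss of order at least $n^{-1/2}$ with probability at least $1/2$. The estimator (6) has loss $O_{\mathrm P}(n^{-2/3})$, and Theorem 2 shows that this is optimal.

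### 3.2. Log-concave entries

If $f$ is log-concave, then $q'=(\log f)'\circ Q$ is nonincreasing. Thus $q$ is concave and nonnegative, so that $-q(u)/(1-u)\le q'(u)\le q(u)/u$. Condition (1) holds with $\gamma=1$, and the fifth absolute moment of a standardized log-concave law is universally bounded. Theorems 1–4 therefore hold for all log-concave laws, with constants depending only on $h_0$ and $h_1$.

Concavity also gives $q\le2q(1/2)$, and hence $J(c)\lesssim1/c$. The minimax order lies between $c^2$ and $c$, and it is $c^2$ for uniform and exponential entries. For every log-concave law, Theorems 2 and 3 match throughout the range $\sqrt n\le p\le c_0n$.

## 4. Conclusions

For entry laws in $\mathcal F$ and covariance matrices in $\mathcal H$, no choice of targets or weights based on $S_n$ improves the worst-case order $p/n$. When $p/n\to c\in(0,1)$, the full data allow an improvement by a factor of order $J(c)$, and no more.

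The improvement relies on the independence of the entries and on the symmetric square root. Its proof does not cover observations that merely have covariance $\Sigma_n$. The constants have not been optimized, and we make no claim about performance in small samples. Exact constants and the corresponding rate in spectral norm are left open.

## Appendix

We drop the subscript $n$ from matrices and put $T=YY^\top/n$. Differential entropy is denoted by $H$.

**Proof of Lemma 1.** Condition (1) says that $|(\log q)'|\le\gamma\ell'$, which gives the first part of (3). Chebyshev's inequality gives $\int_{1/4}^{3/4}du/q=Q(3/4)-Q(1/4)\le4$, so $q(1/2)\gtrsim1$. For independent $y,\tilde y\sim F$, the fourth moment bound gives

$$2=\mathrm E(y-\tilde y)^2\le\{Q(1-\eta)-Q(\eta)\}^2+C\sqrt\eta .$$

For a small constant $\eta$ it follows that $\int_\eta^{1-\eta}du/q\ge1$, so $q(1/2)\lesssim1$. This proves (3), and $J(1)\asymp1$ follows.

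Comparing the integrand of (2) on $[t/8,t/4]$ and on $[t/4,t/2]$, and likewise at the upper end, gives $J(t/2)\lesssim J(t)$. Finally, $H(F)=-\int_0^1\log q\ge-C$, because $\ell$ is integrable. □

**A prior for Theorems 1 and 2.** Let $\mathbb V$ be the space of symmetric matrices with zero diagonal, with the Frobenius inner product. Its dimension is $d=p(p-1)/2$. Put $h=(h_0+h_1)/2$ and

$$\Sigma^{-1/2}=h^{-1/2}(I+\Delta),\qquad\Delta\in\mathbb V .$$

Choose a constant $\rho_0\in(0,1/4]$ such that $\|\Delta\|\le2\rho_0$ implies $\Sigma\in\mathcal H$, and let $\rho=\rho_0\sqrt{c_n}$.

Let $\pi_0$ be the centered normal density on $\mathbb V$ with variance $s^2$ in each direction. Under $\pi_0$ we have $\mathrm E\|\Delta\|\le Cs\sqrt p$. We can therefore choose $s\asymp n^{-1/2}$ so that $\pi_0(\|\Delta\|\le\rho)\ge1/2$. The prior is

$$\pi\propto\zeta^2\pi_0,\qquad\zeta(\Delta)=\min\{1,(2-\|\Delta\|/\rho)_+\}.$$

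It is Lipschitz and supported on $\|\Delta\|\le2\rho$. Since $\zeta$ is $\rho^{-1}$-Lipschitz,

$$\pi\le2\pi_0,\qquad\mathrm E\|\nabla\log\pi\|_F^2\lesssim d/s^2+\rho^{-2}\lesssim np^2 .\tag{A1}$$

After dividing the data by $\sqrt h$, we have $X=AY$ with $A=(I+\Delta)^{-1}$, where $\|A\|\le2$ and $\|A-I\|\lesssim\sqrt{c_n}$.

Projecting an estimator onto the convex set $\{\Sigma^{-1}:\Sigma\in\mathcal H\}$ does not increase its loss. On this set the square root is Lipschitz in Frobenius norm. Every estimator thus yields an estimator $\widehat\Delta$, based on the same statistic, such that

$$\|\widehat\Delta-\Delta\|_F^2\lesssim pL .\tag{A2}$$

In the next two proofs, probabilities and expectations include $\Delta\sim\pi$.

**Proof of Theorem 1.** Entropies of symmetric matrices refer to their $d_1=p(p+1)/2$ upper triangular entries. We first bound $H(T)$ from below.

Let $G=Y_0Y_0^\top$, where $Y_0$ consists of $p+1$ columns of $Y$. By Lemma 1, the Kullback–Leibler divergence of $F$ from $N(0,1)$ is bounded. By data processing, the divergence of the law of $G$ from the standard Wishart law with $p+1$ degrees of freedom is at most $Cp^2$. The density of that Wishart law is

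$$\frac{e^{-\mathrm{tr}(G)/2}}{2^{d_1}\Gamma_p((p+1)/2)}\le\prod_{j=2}^{p+1}\Gamma(j/2)^{-1},$$

where $\Gamma_p$ is the multivariate gamma function. Stirling's formula gives

$$H(G)\ge\sum_{j=2}^{p+1}\log\Gamma(j/2)-Cp^2\ge\frac{d_1}2\log p-Cp^2 .$$

The matrix $nT$ is a sum of $m=\lfloor n/(p+1)\rfloor\ge n/(4p)$ independent copies of $G$ and an independent remainder. The entropy power inequality gives $H(nT)\ge H(G)+(d_1/2)\log m$. Hence

$$H(T)\ge-\frac{d_1}2\log n-Cp^2 .$$

The map $T\mapsto S=ATA$ has Jacobian $(\det A)^{p+1}$, so $H(S\mid\Delta)\ge H(T)-Cp^2$. On the other hand,

$$\mathrm E\|S-I\|_F^2\lesssim\mathrm E\|T-I\|_F^2+pc_n\lesssim p^2/n .$$

The normal law maximizes entropy under a second moment constraint, so $H(S)\le-(d_1/2)\log n+Cp^2$. The mutual information of $\Delta$ and $S$ is therefore at most $Cp^2$.

Let $t^2=\eta p^2/n$. By (A1) and the volume of a Euclidean ball, every ball of radius $t$ has prior mass at most $2\{et^2/(ds^2)\}^{d/2}\le(C\eta)^{d/2}$. This also bounds the probability of $\{\|\widehat\Delta-\Delta\|_F\le t\}$ under the product of the marginal laws of $\Delta$ and $S$. Data processing applied to this event, which is Fano's argument, gives

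$$\mathrm P(\|\widehat\Delta-\Delta\|_F\le t)\cdot\frac d2\log\frac1{C\eta}\le Cp^2+\log2 .$$

For a small constant $\eta$ the probability is at most $1/2$. Inequality (A2) completes the proof. □

**Proof of Theorem 2.** Write $J=J(c_n)$ and $\delta=c_n/32$. Define

$$\chi(u)=\min\Big\{1,\Big(\frac{\min(u,1-u)}{\delta}-1\Big)_+\Big\},\qquad f_0=f\,\chi(F)^2,\qquad f_1=f-f_0 .$$

Then $f_1\ge0$ and $\int f_1\le4\delta$. The function $f_0$ is Lipschitz, and by Chebyshev's inequality it is supported in $\{x:x^2\le1/\delta\}$. By (1) and Lemma 1,

$$\int\frac{(f_0')^2}{f_0}=\int_\delta^{1-\delta}(\chi q'+2q\chi')^2\,du\lesssim J(4\delta)\lesssim J .\tag{A3}$$

Given $Y$, mark each position $(i,j)$ independently with probability $f_1(y_{ij})/f(y_{ij})$. Let $\mathcal B$ be the set of marked positions. Its size is binomial with mean at most $p^2/8$. For large $p_0$, the event $\mathcal E=\{|\mathcal B|\le d/2\}$ thus has probability at least $3/4$.

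The joint density of $(\Delta,X,\mathcal B)$ is $m_0m_1$, where, with $Y=(I+\Delta)X$,

$$m_0=\pi(\Delta)\det(I+\Delta)^n\prod_{(i,j)\notin\mathcal B}f_0(y_{ij}),\qquad m_1=\prod_{(i,j)\in\mathcal B}f_1(y_{ij}).$$

Fix $(X,\mathcal B)$ with $|\mathcal B|\le d/2$, and consider the subspace

$$\mathbb V_0=\{U\in\mathbb V:(UX)_{ij}=0\text{ for all }(i,j)\in\mathcal B\}.$$

Its dimension is at least $d/2$. On each translate of $\mathbb V_0$, the factor $m_1$ is constant, while $m_0$ is Lipschitz with compact support.

For a nonnegative Lipschitz function $m$ with compact support in $\mathbb R^k$, $k\ge2$, integration by parts against the field $(x-z)/|x-z|$ gives

$$(k-1)\int\frac{m(x)}{|x-z|}\,dx\le\int|\nabla m(x)|\,dx .$$

Apply this on each translate of $\mathbb V_0$, with $z$ the orthogonal projection of $\widehat\Delta$ onto that translate. Multiply by $m_1$ and integrate over the translates and over $(X,\mathcal B)$. This yields

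$$\Big(\frac d2-1\Big)\mathrm E\frac{\mathbf 1_{\mathcal E}}{\|\widehat\Delta-\Delta\|_F}\le\mathrm E\|\nabla_\Delta\log m_0\|_F .\tag{A4}$$

It remains to bound the right side. Let $\Phi_{ij}=-(f_0'/f_0)(y_{ij})$ for $(i,j)\notin\mathcal B$, and let $\Phi_{ij}=0$ otherwise. With $P$ the orthogonal projection onto $\mathbb V$,

$$\nabla_\Delta\log m_0=\nabla\log\pi+P(GA),\qquad G=nI-\Phi Y^\top .$$

For $i\ne l$, independence and (A3) give $\mathrm EG_{il}^2=n\mathrm E\Phi_{11}^2\lesssim nJ$. For the diagonal, note that $\mathrm E(\Phi_{11}y_{11})=\int f_0\in[1-4\delta,1]$ and $\mathrm E(\Phi_{11}^2y_{11}^2)\lesssim J/\delta$. Therefore $\mathrm EG_{ii}^2\lesssim p^2+nJ/c_n$.

Let $G_0$ be the diagonal part of $G$. Since $P(G_0)=0$,

$$P(GA)=P\{(G-G_0)A+G_0(A-I)\}.$$

Using (A1), $\|A-I\|^2\lesssim c_n$ and $J\gtrsim1$, we obtain

$$\mathrm E\|\nabla_\Delta\log m_0\|_F^2\lesssim np^2+np^2J+c_np\,(p^2+nJ/c_n)\lesssim np^2J .$$

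By (A4) and Markov's inequality,

$$\mathrm P\Big(\|\widehat\Delta-\Delta\|_F^2\le\frac{\eta p^2}{nJ}\Big)\le\frac14+C\sqrt\eta .$$

Choose $\eta$ small and apply (A2). □

**Proof of Theorem 3.** We use the following published results.

(a) For independent centered variables and $r\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum\xi_j\|_{L^r}^2\le C_r\sum\|\xi_j\|_{L^r}^2$.

(b) (Tikhomirov [24].) Suppose that $n\ge2p$ and that the columns $Y_j$ are i.i.d., centered and isotropic, with $\sup_{|v|=1}\mathrm E|v^\top Y_j|^r\le M_1$ for some $r>4$. Then, with probability at least $1-1/p$,

$$\|T-I\|\le C(r,M_1)\Big\{n^{-1}\max_j|Y_j|^2+c_n^{1-2/r}\log^4(1/c_n)+c_n^{1/2}\Big\}.$$

(c) ([25], Chapters 6 and 13.) For $m$ i.i.d. points in $\mathbb R^{p-1}$, with probability at least $1-e^{-p}$, the empirical frequencies of all half-spaces are within $C\sqrt{p/m}$ of their probabilities.

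(d) ([25], Chapter 6.) A supremum $W$ of sums of $[0,1]$-valued functions of independent variables is self-bounding. Hence $\mathrm P(W>2\mathrm EW+Cp)\le e^{-p}$.

We shall choose a large constant $B\ge1$, then $K\ge\max(32,B^2)$, and then $c_0\le1/(32K)$. In Steps 1–3, the implied constants do not depend on these three choices.

Put $g_{+1}(u)=u/q(1-u)$, $g_{-1}(u)=u/q(u)$ and $g_{l\sigma}=g_\sigma(k_l/n)$. Define

$$V_0=n,\qquad V_l=\sum_{\nu\le l}\sum_{\sigma}\frac{k_\nu}{g_{\nu\sigma}^2}\quad(l\ge1),\qquad r_l=B\sqrt{p/V_l}.$$

We have $k_1/n\in(1/32,1/16]$. Splitting (2) into dyadic intervals and using Lemma 1 gives

$$V_l\asymp nJ(k_l/n),\qquad n\lesssim V_l\lesssim V_{l-1}\qquad(1\le l\le N).\tag{A5}$$

In particular, every $r_l$ is at most one when $c_0$ is small.

*Step 1: events of high probability.* By (a) with $r=2+\epsilon/2$ and a union bound, $\max_j|Y_j|^2\le p+\sqrt{np}$ with probability $1-O(n^{-\epsilon/4})$. By (a) with $r=4+\epsilon$, the moment assumption in (b) holds. Thus, with probability tending to one,

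$$\|T-I\|+\|\Sigma^{-1/2}S^{1/2}-I\|+\|\Sigma^{1/2}S^{-1/2}-I\|\lesssim\sqrt{c_n}.\tag{A6}$$

Here we used $\|S^{1/2}-\Sigma^{1/2}\|\le h_0^{-1/2}\|S-\Sigma\|$ and the smallness of $c_0$.

Fix $i$. Let $y\in\mathbb R^n$ be row $i$ of $Y$, and let $Z=(z_1,\dots,z_n)$ be the matrix of the other rows. Given a level $(l,\sigma)$, write $k=k_l$ and $x=\sigma y$, and order the indices so that $x_{j_a}=x_{[a]}$. Conditionally on $y$, the vectors $z_{j_a}$ are i.i.d. We show that each of the following four statements fails with probability $o(1/p)$, simultaneously for all levels. We use $n\le p^{1/\beta}$ and $N=O(\log p)$ in the union bounds.

(i) *Spacings.* For integers with $a\ge p$ and $a+p\le b\le\min(12a,n/2)$,

$$x_{[a]}-x_{[b]}\asymp\frac{b-a}{a}\,g_\sigma(a/n).\tag{A7}$$

Let $U_{(a)}$ be the increasing order statistics of the $F(y_j)$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. The difference $U_{(b)}-U_{(a)}$ has the law of $U_{(b-a)}$. By the binomial Chernoff bound, outside an event of probability $Cn^2e^{-\kappa p}$,

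$$\frac{b-a}{2n}\le U_{(b)}-U_{(a)}\le\frac{2(b-a)}n\qquad\text{whenever }b-a\ge p .$$

For $a,b$ as in (A7), the interval $[U_{(a)},U_{(b)}]$ then lies in $[a/(2n),\min(24a/n,3/4)]$. There $q\asymp q(a/n)$, by (3). Integrating $Q'=1/q$ proves (A7) for $\sigma=-1$, and the other sign is symmetric.

(ii) *Pairs.* For $a\le k$ let $\xi_a=\sigma(z_{j_{k+a}}-z_{j_{k+1-a}})$. There is a constant $C_1\ge1$ such that

$$\#\{a\le m:v^\top\xi_a\ge1\}\ge\kappa m\qquad\text{for all }|v|=1\text{ and }C_1p\le m\le k .\tag{A8}$$

Indeed, $v^\top\xi_a$ is symmetric, with variance two and bounded fourth moment. The Paley–Zygmund inequality gives $\mathrm P(v^\top\xi_a\ge1)\gtrsim1$. Now apply (c) for each $m$.

(iii) *Linear terms.* Let $\alpha_{l\sigma}\in\mathbb R^n$ equal $\sigma$ at the positions $j_1,\dots,j_k$ and zero elsewhere. For all real coefficients $\lambda_{l\sigma}$, the vector $\alpha=\sum\lambda_{l\sigma}\alpha_{l\sigma}$ satisfies

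$$|\alpha|^2\lesssim\sum\lambda_{l\sigma}^2k_l,\qquad|Z\alpha|^2\lesssim p\sum\lambda_{l\sigma}^2k_l .\tag{A9}$$

The unit vectors $\alpha_{l\sigma}/\sqrt{k_l}$ have inner products $2^{-|l-\nu|/2}$ for equal signs and zero for opposite signs. Their Gram matrix has bounded row sums, which gives the first inequality.

Given $y$, an inner product of two of the vectors $Z\alpha_{l\sigma}/\sqrt{k_l}$ is a sum of $p-1$ i.i.d. variables. Their mean is the corresponding inner product just computed. By (a) and the Cauchy–Schwarz inequality, their moments of order $2+\epsilon/2$ are bounded. Using (a) again, all these sums are within $p/N$ of their means, except with probability $O(N^{4+\epsilon/2}p^{-1-\epsilon/4})=o(1/p)$. The second Gram matrix then has absolute row sums $O(p)$, which proves (A9).

(iv) *Large displacements.* Let $a^*$ be the integer $a$ clipped to $[k,\lfloor n/2\rfloor]$, and put $\tau_a=g_\sigma(a^*/n)$. Then

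$$W:=\sup_{|\theta|\le r_{l-1}}\sum_{a=1}^n\min\Big\{1,\frac{(\theta^\top z_{j_a})^2}{\tau_a^2}\Big\}\lesssim B^2p .\tag{A10}$$

By (3) and (A5), $\sum_a\tau_a^{-2}\lesssim V_l\lesssim V_{l-1}$. The function $t\mapsto\min(1,t^2)$ is 2-Lipschitz, so symmetrization and contraction ([25], Chapter 11) give

$$\mathrm EW\le r_{l-1}^2\sum_a\tau_a^{-2}+Cr_{l-1}\Big(p\sum_a\tau_a^{-2}\Big)^{1/2}\lesssim B^2p .$$

Now apply (d).

By a union bound over $i$, (A6)–(A10) hold for all rows with probability tending to one, uniformly in $F$ and $\Sigma$. We work on this event.

Let $\varphi=\Sigma^{-1/2}S^{1/2}e_i$. In terms of $v=\Sigma^{1/2}w$, the constraint in (5) is $v^\top\varphi=1$. List coordinate $i$ first and, for $|\theta|\le1$, put

$$v(\theta)=s(\theta)(1,\theta),\qquad s(\theta)=(\varphi_i+\theta^\top\varphi_{-i})^{-1}.$$

By (A6), $s(\theta)\in[1/2,2]$ when $c_0$ is small. If $\Sigma^{1/2}w=v(\theta)$, then $X^\top w=s(\theta)(y+Z^\top\theta)$. We prove by induction that

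$$\Sigma^{1/2}w^{(l)}=v(\theta_l)\ \text{ with }|\theta_l|\le r_l,\qquad\hat g_{\nu\sigma}\asymp g_{\nu\sigma}\ \text{ for }1\le\nu\le l .\tag{A11}$$

For $l=0$ this follows from (A6) when $B$ is large. Assume that it holds for $l-1$.

*Step 2: the gaps.* Fix $\sigma$, and put $\tilde x=\sigma(y+Z^\top\theta_{l-1})$. We claim that

$$x_{[3b/2]}\le\tilde x_{[b]}\le x_{[b/2]}\qquad\text{for }b\in\{k,4k\}.\tag{A12}$$

If the upper inequality fails, then at least $b/4$ ranks $a>3b/4$ satisfy $\tilde x_{j_a}>x_{[b/2]}$. For such a rank put $a_1=\min(a,\lfloor n/2\rfloor)$. Then $2a_1/3>b/2$, and (A7) and (3) give

$$|\theta_{l-1}^\top z_{j_a}|\ge x_{[\lceil2a_1/3\rceil]}-x_{[a_1]}\gtrsim\tau_a .$$

If the lower inequality fails, then at least $b/4$ ranks $a\le5b/4$ satisfy $\tilde x_{j_a}<x_{[3b/2]}$. For these ranks,

$$|\theta_{l-1}^\top z_{j_a}|\ge x_{[5b/4]}-x_{[3b/2]}\gtrsim\tau_a .$$

In either case $W\gtrsim k\ge Kp$. This contradicts (A10) once $K/B^2$ is large, and (A12) follows. Hence

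$$x_{[3k/2]}-x_{[2k]}\le\frac{\hat g_{l\sigma}}{s(\theta_{l-1})}\le x_{[k/2]}-x_{[6k]} .$$

By (A7), $\hat g_{l\sigma}\asymp g_{l\sigma}$, with constants that do not depend on $l$.

*Step 3: the linear program.* Let $|\theta|=r=r_l$. Consider a level $(\nu,\sigma)$ with $\nu\le l$, and now write $k=k_\nu$ and $g=g_{\nu\sigma}$. From each pair of positions $\{j_{k+1-a},j_{k+a}\}$, $a\le k$, select the one at which $\sigma(y+Z^\top\theta)$ is larger. This selects $k$ distinct positions, so

$$D_k(\sigma(y+Z^\top\theta))\ge D_k(\sigma y)+\theta^\top Z\alpha_{\nu\sigma}+\Lambda_{\nu\sigma},\tag{A13}$$

where

$$\Lambda_{\nu\sigma}=\sum_{a=1}^k\big(\theta^\top\xi_a-x_{[k+1-a]}+x_{[k+a]}\big)_+ .$$

Since $V_l\ge k/g^2$ and $k\ge B^2p$, we have $r\le g$. Let $m=\lfloor\kappa_1kr/g\rfloor$, where $\kappa_1\le1/2$ is a small constant. Then $m\le k/2$.

Suppose that $m\ge C_1p$. By (A7) and (3),

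$$x_{[k+1-m]}-x_{[k+m]}\le Cmg/k\le r/2 ,$$

and (A8) gives $\Lambda_{\nu\sigma}\gtrsim mr\gtrsim kr^2/g$. If instead $m<C_1p$, then $kr^2/g\lesssim pr$, while $\Lambda_{\nu\sigma}\ge0$. In both cases,

$$\frac{\Lambda_{\nu\sigma}}{\hat g_{\nu\sigma}}\ge\kappa\frac{kr^2}{g^2}-C\frac{pr}{g}.\tag{A14}$$

Since the $k_\nu$ are distinct powers of two and are at least $p$, the Cauchy–Schwarz inequality gives

$$\sum_{\nu\le l}\sum_\sigma\frac1{g_{\nu\sigma}}\le V_l^{1/2}\Big(2\sum_{\nu\le l}\frac1{k_\nu}\Big)^{1/2}\lesssim\sqrt{V_l/p}.$$

Write the objective in (5) as $\Psi(X^\top w)$, and put $\alpha=\sum_{\nu\le l}\sum_\sigma\alpha_{\nu\sigma}/\hat g_{\nu\sigma}$. By (A9), $|\alpha|\lesssim\sqrt{V_l}$ and $|Z\alpha|\lesssim\sqrt{pV_l}$. Summing (A13) with weights $1/\hat g_{\nu\sigma}$ and using (A14), we get

$$\Psi(y+Z^\top\theta)-\Psi(y)\ge\kappa r^2V_l-Cr\sqrt{pV_l}=(\kappa B^2-CB)p .$$

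Also $|\Psi(y)|=|\alpha^\top y|\lesssim\sqrt{nV_l}$, because $|y|^2=nT_{ii}\lesssim n$. By (A6),

$$\Big|\frac{s(0)}{s(\theta)}-1\Big|\,|\Psi(y)|\lesssim r\sqrt{c_n}\sqrt{nV_l}=Bp .$$

For a sufficiently large constant $B$, it follows that

$$s(\theta)\Psi(y+Z^\top\theta)>s(0)\Psi(y)\qquad\text{whenever }|\theta|=r .$$

Since $\Psi$ is positively homogeneous, the two sides are the values of the objective at $v(\theta)$ and at $v(0)$.

The set $\{v(\theta):|\theta|\le r\}$ is the section of the cone $\{v:|v_{-i}|\le rv_i\}$ by the constraint hyperplane. It is compact and convex, and the objective is larger on its relative boundary than at $v(0)$. By convexity, (5) has a solution and every solution lies in this set. This proves (A11).

*Step 4: rescaling.* With $\theta=\theta_N$,

$$\Sigma^{1/2}\hat w_i=\frac{(1,\theta)}{\{(1,\theta)^\top T(1,\theta)\}^{1/2}} .$$

By (A6), the quadratic form is at least $1/2$ and equals $T_{ii}+O(|\theta|)$. Therefore $|\Sigma^{1/2}\hat w_i-e_i|\lesssim r_N+|T_{ii}-1|$.

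Symmetrization and clipping are projections onto convex sets that contain $\Sigma^{-1/2}$. Squaring is Lipschitz in Frobenius norm on the clipped set. Hence

$$L(\widehat\Sigma_{ES}^{-1})\lesssim r_N^2+\frac1p\sum_{i=1}^p(T_{ii}-1)^2 .$$

The variables $n(T_{ii}-1)^2$ are i.i.d., and by (a) their moments of order $1+\epsilon/4$ are bounded. By the weak law of large numbers for uniformly integrable arrays, the last term is at most $C/n$ with probability tending to one, uniformly in $F$. Finally, $k_N<2Kp$, so (A5) and Lemma 1 give $r_N^2\le C(B,K)\,c_n/J(c_n)$. □

**Proof of Theorem 4.** The lower bounds follow from Theorems 1 and 2 and the continuity of $J$.

Let $\widetilde S$ be $S$ with its eigenvalues clipped to $[h_0,h_1]$. Then

$$\mathrm EL(\widetilde S^{-1})\le\frac{\mathrm E\|S-\Sigma\|_F^2}{h_0^4\,p}\lesssim c_n .$$

This gives the upper bound for $R_n^S(F)$. It also gives the upper bound for $R_n(F)$ when $c\ge c_0$, since then $J(c)\le J(c_0)\lesssim1$.

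If $c<c_0$, the loss of (6) never exceeds $h_0^{-2}$. Theorem 3 then gives

$$\sup_{\Sigma\in\mathcal H}\mathrm EL(\widehat\Sigma_{ES}^{-1})\le C\frac{c}{J(c)}+o(1),$$

which completes the proof. □
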